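\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Wb}{\mathbb{W}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\p}{\partial}
\newcommand{\Db}{\overline{D}}
\newcommand{\Ds}{D_{\mathrm{sat}}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

\title{A short proof of the Nash equilibrium theorem for a singular stochastic game between two renewable power producers}
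\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pagliarani, Pesce and Vargiolu consider two power producers who make irreversible installations under price impact and a shared capacity constraint. They prove that every regular solution to a free-boundary HJB system, with Lipschitz inverse boundaries, yields a Nash equilibrium. We give a short proof of this theorem, under weaker regularity assumptions and for any continuous running profit with linear growth. The equilibrium capacities are written as an explicit function of the running maximum of the price. The verification uses only step processes, the one-dimensional It\^o formula and a second-order Taylor estimate. Finally, by a separate argument, we show that for the running profit of the original model the HJB system, as formulated, has no solution. It does have solutions for other running profits.
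\end{abstract}

\section{Introduction}

A large producer who installs renewable capacity lowers the price at which its energy is sold. Since installations cannot be undone, the resulting optimization problems are of singular type. Koch and Vargiolu \cite{KV} solved the problem of a single producer facing an Ornstein--Uhlenbeck price and a bound $\theta$ on capacity. Awerkin and Vargiolu \cite{AV} formulated the game in which several producers share this bound. For two players and non-zero price impact, the main result of Pagliarani, Pesce and Vargiolu \cite[Theorem 4.16]{PPV} reads, informally:
\begin{center}
\emph{A regular solution to the HJB system, with Lipschitz inverse boundaries,\\ gives the payoffs of an explicit closed-loop Nash equilibrium.}
\end{center}

The difficulty is that the candidate value function $V$ is smooth only on one side of the surface at which the opponent reflects the state. Change-of-variable formulas for related situations are studied in \cite{CD}. The proof in \cite{PPV}, the only one we know of, first shows by Girsanov's theorem that the state spends no time on this surface. It then derives a weak It\^o formula by a localization and two regularizations, and checks that the feedback rule solves a Skorokhod-type problem. Lastly, it obtains the closed-loop dynamics from pathwise uniqueness, proved in two successive regimes, and from weak existence, proved by a second change of measure.

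Our proof (cf.\ Theorem \ref{th:main}) replaces these arguments with two observations.
\begin{itemize}
\item[(i)] \emph{Construction.} In equilibrium, each player may as well react to the \emph{initial} capacity of the other. Both capacities are then functions of the running maximum of the price, and there remains one scalar equation with Lipschitz drift.
\item[(ii)] \emph{Verification.} Suppose that an installation is made when the price is still $O(\delta)$ below the level that would trigger it. This changes $V$, net of costs, by $O(\delta^2)$. On a bounded range of prices, $O(1/\delta)$ such early installations keep the state away from the free boundary. The capacities become step processes, and It\^o's formula is needed only for $C^2$ functions of one variable.
\end{itemize}
The argument does not use the continuity of $\p_{y_1}V$ and $\p_{y_2}V$, nor that of $\p_{xx}V$ up to the free boundary, all of which are assumed in \cite{PPV}. Two classical ideas lie behind (ii). Cutting a diffusion at the times when its maximum reaches the points of a grid is the method of Lehoczky \cite{Leh}. Reading smooth fit through small impulses is familiar from Dumas \cite{Dum}.

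The existence of solutions to the HJB system is left open in \cite{PPV}. We show in Proposition \ref{prop:empty} that there is none when the running profit is price times capacity, as in the original model. The hypotheses of \cite[Theorem 4.16]{PPV} are therefore never met. The cause is preemption, a well-known obstacle to closed-loop equilibria in investment games \cite{BP,Steg}. Our proof of Theorem \ref{th:main} makes no use of this fact. We write it for a general running profit, which takes no extra work and covers cases where solutions exist (cf.\ Remark \ref{rem:final}).

Section \ref{sec:game} sets up the game and states the theorem. Section \ref{sec:static} contains two deterministic lemmas on lump installations. The theorem is proved in Sections \ref{sec:construction} and \ref{sec:verification}, and solvability is discussed in Section \ref{sec:solv}.

\section{The two-player market}\label{sec:game}

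Let $W$ be a Brownian motion on a complete filtered probability space, and fix $k,\sigma,\beta,\rho,\theta>0$, $c\ge0$ and $\mu\in\R$. For $y=(y_1,y_2)$ we write $\bar y=y_1+y_2$ and $\rr y=(y_2,y_1)$. Inequalities between vectors are componentwise. Set
\[
D:=\{y\in[0,\infty)^2:\bar y<\theta\},\qquad \Ds:=\Db\setminus D .
\]
Given $(x,y)\in\R\times D$, the set $\cI(y)$ of \emph{admissible controls} consists of the adapted, c\`adl\`ag, non-decreasing processes $I=(I^1,I^2)$ such that $I_{0-}=0$ and the capacity $Y:=y+I$ stays in $\Db$. The price and the payoffs are
\begin{align}
X_t&=x+k\int_0^t(\mu-\beta\bar Y_s-X_s)\,ds+\sigma W_t,\label{eq:X}\\
\cS_i(x,y,I)&=\Eb\Big[\int_0^\infty e^{-\rho t}\pi_i(X_t,Y_t)\,dt-c\int_{[0,\infty)}e^{-\rho t}\,dI^i_t\Big],\qquad i=1,2.\notag
\end{align}
Here $\pi_1=\pi$ and $\pi_2(x,y)=\pi(x,\rr y)$, where $\pi\in C(\R\times\Db)$ has \emph{linear growth}, meaning $|\pi(x,y)|\le K(1+|x|)$ for some $K$. The model of \cite{PPV} is $\pi(x,y)=xy_1$. By variation of constants, $X$ stays within $\beta\theta$ of the Ornstein--Uhlenbeck process obtained for $\beta=0$. Hence
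\begin{equation}\label{eq:moments}
\sup_{t\ge0}\Eb|X_t|<\infty,\qquad \Eb\sup_{t\le T}|X_t|<\infty\quad\text{for all }T>0.
\end{equation}

\subsection{Equilibria and boundaries}

Throughout, $\{i,j\}=\{1,2\}$.

\begin{definition}[Nash equilibrium]
A \emph{strategy} is a Borel rule giving $I_t$ as a function of $(X_s,Y_{s-})_{0\le s\le t}$. It is \emph{admissible} if, for every $(x,y)\in\R\times D$, the rule coupled with \eqref{eq:X} has a pathwise unique strong solution, with $I\in\cI(y)$. It is a \emph{Nash equilibrium} if, in addition, $\cS_i(x,y,I')\le\cS_i(x,y,I)$ for $i=1,2$ and every $I'\in\cI(y)$ whose $j$-th component obeys the rule.
\end{definition}

An \emph{admissible boundary} is a continuous function $F$ on $\Db\cap\{y_2\le y_1\}$ that is strictly increasing in each variable.

\begin{notation}
Given an admissible boundary $F$, the trigger price of Player 2 at $y\in[0,\infty)^2$ is
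\[
b(y):=\begin{cases}F(y_1\vee y_2,y_2)&\text{if }y\in D\text{ and }y_2<\theta/2,\\ +\infty&\text{otherwise.}\end{cases}
\]
It is non-decreasing in both variables. The waiting and installation regions are
\[
\Wb^2:=\{(x,y)\in\R\times D:x<b(y)\},\qquad \Wb^1:=\{(x,y)\in\R\times D:x<b(\rr y)\},\qquad \Ib^i:=(\R\times D)\setminus\Wb^i .
\]
For $x\in\R$ and $\xi\in[0,\theta]$, let $\Phi(x,\xi):=\min\{\eta\ge0:x\le b(\xi,\eta)\}$. Then $\Phi$ is non-decreasing in $x$ and non-increasing in $\xi$, and for $\eta\ge0$
\begin{equation}\label{eq:inverse}
\Phi(x,\xi)\le\eta\iff x\le b(\xi,\eta),\qquad\qquad \Phi(x,\xi)\le\tfrac\theta2\wedge(\theta-\xi).
\end{equation}
\end{notation}

The candidate equilibrium $\mathbf I^\star$ is the strategy in which each Player $j$ follows the rule
\begin{equation}\label{eq:rule}
Y^j_t=y_j\vee\sup_{0\le s\le t}\Phi(X_s,Y^i_{s-}),\qquad t\ge0 .
\end{equation}
We shall see that $\Phi$ is continuous, so the supremum can be taken over rational $s$ and the rule is Borel. Both sides are right-continuous in $t$, so imposing \eqref{eq:rule} only for $t>0$ makes no difference.

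\subsection{HJB free-boundary system and main result}

Let $\cL:=\frac12\sigma^2\p_{xx}+k(\mu-\beta\bar y-x)\p_x$.

\begin{definition}[Equilibrium solution]\label{def:sol}
An \emph{equilibrium solution} is a pair $(V,F)$, where $F$ is an admissible boundary and $V\in C(\R\times\Db)$ has linear growth, with the following properties.
\begin{itemize}
\item[(i)] For each $y\in\Db$, the function $V(\cdot,y)$ is $C^1$ on $\R$ and $C^2$ on $(-\infty,b(y))$. For each $N>0$, its derivative is Lipschitz on $[-N,N]$, with a constant $L_N$ independent of $y$.
\item[(ii)] With $H:=(\cL-\rho)V+\pi$, we have, pointwise,
\begin{align*}
H=0,\quad \p_{y_1}V\le c&\qquad\text{on }\Wb^2\cap\Wb^1,\\
H\le0,\quad \p_{y_1}V=c&\qquad\text{on }\Wb^2\cap\Ib^1,\\
\p_{y_2}V=0&\qquad\text{on }\Ib^2,\\
H=0&\qquad\text{on }\R\times\Ds.
\end{align*}
\end{itemize}
\end{definition}

\begin{theorem}\label{th:main}
Let $(V,F)$ be an equilibrium solution such that $\Phi(\cdot,\xi)$ is Lipschitz for each $\xi\in[0,\theta]$. Then $\mathbf I^\star$ is a Nash equilibrium. For every $(x,y)\in\R\times D$, the unique control $I^\star\in\cI(y)$ that it induces is continuous on $[0,\infty)$, with a possible jump from $0-$ to $0$, and
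\[
\cS_1(x,y,I^\star)=V(x,y),\qquad \cS_2(x,y,I^\star)=V(x,\rr y).
\]
\end{theorem}

\begin{proof}
Admissibility, uniqueness and continuity are Lemma \ref{lem:construction} below. Lemma \ref{lem:verification} gives the remaining claims for Player 1. Exchanging the two coordinates gives them for Player 2.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem \ref{th:main} contains \cite[Theorem 4.16]{PPV}. In the notation of that paper, $\Wb^2=W_F$ and $\Phi=\mathbf F^{-1}$, and \eqref{eq:rule} is the same strategy. The continuous function $\Phi(\cdot,\xi)$ is pieced together, on at most four intervals, from constants and from the inverses of $F(\xi,\cdot)$ and $\eta\mapsto F(\eta,\eta)$. These inverses are assumed Lipschitz there. On $\R\times D$, our conditions on $V$ are among those of \cite[Definitions 4.3 and 4.6]{PPV}. On $\R\times\Ds$, those definitions require $V=R_1$, where
\begin{equation}\label{eq:R1}
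R_1(x,y):=y_1\,\frac{\rho x+k\mu-k\beta\bar y}{\rho(\rho+k)} .
\end{equation}
This function is affine in $x$ and solves $(\cL-\rho)R_1+xy_1=0$, so our conditions hold on $\R\times\Ds$ as well.
\end{remark}

\section{One-step installations}\label{sec:static}

From now on $(V,F)$ is an equilibrium solution. As in \cite{PPV}, at time $0$ the rule \eqref{eq:rule} moves the capacities to
\[
\Gamma(x,y):=\big(y_1\vee\Phi(x,y_2),\ y_2\vee\Phi(x,y_1)\big),\qquad (x,y)\in\R\times\Db .
\]
The first lemma says that this move does not change the target of either player.

\begin{lemma}\label{lem:Gamma}
The function $\Phi$ is uniformly continuous, and $\Gamma$ takes values in $\Db$. If $y\le z\le\Gamma(x,y)$, then
\begin{equation}\label{eq:flat}
\Phi(x,z_i)=\Phi(x,y_i)\quad\text{for }i=1,2,\qquad\text{and hence}\qquad\Gamma(x,z)=\Gamma(x,y).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:inverse}, $\Phi(x,\xi)=\int_0^{\theta/2}\mathbf 1_{\{b(\xi,\eta)<x\}}\,d\eta$. The integrand is continuous at a given $(x,\xi)$ unless $\eta=\theta-\xi$ or $b(\xi,\eta)=x$, which excludes at most two values of $\eta$. So $\Phi$ is continuous. It is uniformly continuous because it does not depend on $x$ for $x<\min F$, nor for $x>\max F$.

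If both components of $\Gamma(x,y)$ exceed those of $y$, then both are at most $\theta/2$. If only the $j$-th does, then it is at most $\theta-y_i$. Thus $\Gamma(x,y)\in\Db$.

For \eqref{eq:flat} we may assume $y_i<z_i$, so that $0<z_i\le g:=\Phi(x,0)\le\theta/2$. For $\eta<g$ we have $F(\eta,\eta)=b(0,\eta)<x$, whence $F(g,g)\le x$. It follows that $b(z_i,\eta)=F(z_i\vee\eta,\eta)<F(g,g)\le x$ for all $\eta<g$. Therefore $g\le\Phi(x,z_i)\le\Phi(x,y_i)\le g$.
\end{proof}

The second lemma describes how installations change the value net of costs,
\[
U(x,y):=V(x,y)-cy_1 .
\]

\begin{lemma}\label{lem:U}
Let $(x,y)\in\R\times\Db$.
\begin{itemize}
\item[(a)] If $x\le b(y)$, then $U(x,\cdot,y_2)$ is non-increasing on $[y_1,\theta-y_2]$ and constant on $[y_1,\Gamma_1(x,y)]$.
\item[(b)] If $y\le z\le\Gamma(x,y)$, then $U(x,z)=U(x,y)$.
\item[(c)] If $y\le z\le\Gamma(m,y)$ and $-N\le x\le m\le N$, then $|U(x,z)-U(x,y)|\le L_N(m-x)^2$.
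\end{itemize}
\end{lemma}

\begin{proof}
(a) By continuity of $U$ and $\Gamma$, we may assume $x<b(y)$. For $y_1<\xi<\theta-y_2$, the point $(x,\xi,y_2)$ then lies in $\Wb^2$, where $\p_{y_1}U\le0$. If moreover $\xi<\Phi(x,y_2)$, it lies in $\Wb^2\cap\Ib^1$, where $\p_{y_1}U=0$. The mean value theorem gives both claims.

(b) Put $w:=\Gamma(x,y)$ and $z':=(z_1,w_2)$. By \eqref{eq:flat}, $\Gamma(x,z)=\Gamma(x,z')=w$. If $z_2<\eta<w_2$, then $\eta<\Phi(x,z_1)$, so $(x,z_1,\eta)$ lies in $\Ib^2$, where $\p_{y_2}U=0$. Hence $U(x,z)=U(x,z')$. Next, $\Phi(x,z_1)\le w_2$ means $x\le b(z')$, so (a) gives $U(x,z')=U(x,w)$. Thus $U(x,z)=U(x,w)$ for every such $z$, including $z=y$.

(c) Since $\Gamma(\cdot,y)$ is non-decreasing, (b) shows that $G:=U(\cdot,z)-U(\cdot,y)$ vanishes on $[m,\infty)$. As $G$ is $C^1$, we get $G(m)=G'(m)=0$. The bound follows because $G'$ is $2L_N$-Lipschitz on $[-N,N]$.
\end{proof}

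\section{The continuous-time game}

In Sections \ref{sec:construction} and \ref{sec:verification}, the assumptions of Theorem \ref{th:main} are in force and the initial state $(x,y)\in\R\times D$ is fixed. We write $M_t:=\max_{s\le t}X_s$.

\subsection{Construction of the equilibrium control}\label{sec:construction}

\begin{lemma}\label{lem:construction}
There is a unique $I^\star\in\cI(y)$ satisfying \eqref{eq:rule} for $j=1,2$. Its capacity process is $\Gamma(M_t,y)$, $t\ge0$. In particular, $I^\star$ is continuous on $[0,\infty)$.
\end{lemma}

\begin{proof}
Fix a continuous path $X$. For a capacity path $Y$ with $Y_{0-}=y$, let $\cT(Y)$ be the pair of right-hand sides of \eqref{eq:rule}. The map $\cT$ reverses order, and it sends the constant path $y$ to $Y^\star_t:=\Gamma(M_t,y)\in\Db$. As $Y^\star\ge y$, we have $\cT(Y^\star)\le Y^\star$. Given $t$, choose $s\le t$ with $X_s=M_t$. Since $y\le Y^\star_{s-}\le\Gamma(M_t,y)$, \eqref{eq:flat} gives $\Phi(X_s,Y^{\star,i}_{s-})=\Phi(M_t,y_i)$. Hence $\cT(Y^\star)=Y^\star$. If $Y$ is any fixed point, then $Y\ge y$ gives $Y\le\cT(y)=Y^\star$, which in turn gives $Y\ge\cT(Y^\star)=Y^\star$.

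The closed-loop system is therefore equivalent to $Y_t=\Gamma(M_t,y)$ together with
\[
X_t=x+k\int_0^t\big(\mu-\beta(\Gamma_1+\Gamma_2)(M_s,y)-X_s\big)\,ds+\sigma W_t .
\]
The integrand at time $s$ is a Lipschitz function of $X$ for the supremum norm on $[0,s]$, uniformly in $s$. For each Brownian path, the Picard iterates thus converge locally uniformly to the unique solution. The solution is adapted because the iterates are.
\end{proof}

\subsection{Verification by step processes}\label{sec:verification}

\begin{lemma}\label{lem:verification}
If $I\in\cI(y)$ satisfies \eqref{eq:rule} for $j=2$, then $\cS_1(x,y,I)\le V(x,y)$. Equality holds for $I=I^\star$.
\end{lemma}

\begin{proof}
Let $f(x',z):=\pi(x',z)-\rho cz_1$. Then $H=(\cL-\rho)U+f$, and integrating the cost term by parts gives $\cS_1(x,y,I)-cy_1=\Eb\int_0^\infty e^{-\rho t}f(X_t,Y_t)\,dt$. For $T>0$ and $N>|x|$, set $\zeta:=T\wedge\inf\{t:|X_t|\ge N\}$ and
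\[
J:=\Eb\Big[e^{-\rho\zeta}U(X_\zeta,Y_\zeta)+\int_0^\zeta e^{-\rho t}f(X_t,Y_t)\,dt\Big]-U(x,y).
\]
By \eqref{eq:moments} and linear growth, $J$ tends to $\cS_1(x,y,I)-V(x,y)$ as first $N\to\infty$ and then $T\to\infty$. It suffices to show that $J\le0$, and that $J=0$ for $I=I^\star$.

\medskip
\emph{Step 1 (step approximations).} We call a family of processes $Z=Z^\delta$, $0<\delta\le1$, a \emph{step approximation} of $Y$ if:
\begin{itemize}
\item[-] each $Z$ is adapted, c\`adl\`ag and non-decreasing, has $Z_{0-}=y$, and takes values in a finite subset of $\Db$;
\item[-] $X_t\le b(Z_t)-\delta$ for all $t\ge0$;
\item[-] $\sup_{t\ge0}|Z_t-Y_t|$ is bounded by a constant that tends to $0$ with $\delta$.
\end{itemize}
Between two consecutive jumps, $Z$ has a constant value $z$, and $X$ stays in $(-\infty,b(z)-\delta]$. The function $U(\cdot,z)$ is $C^2$ on a neighbourhood of this set. We apply the one-dimensional It\^o formula to $e^{-\rho t}U(X_t,z)$ on each of these finitely many intervals and add up:
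\begin{align*}
e^{-\rho\zeta}U(X_\zeta,Z_\zeta)-U(x,y)={}&\int_0^\zeta e^{-\rho t}(H-f)(X_t,Z_t)\,dt+\sum_{0\le t\le\zeta}e^{-\rho t}\Delta_t\\
&+\int_0^\zeta e^{-\rho t}\p_xU(X_t,Z_t)\big(k\beta(\bar Z_t-\bar Y_t)\,dt+\sigma\,dW_t\big),
\end{align*}
where $\Delta_t:=U(X_t,Z_t)-U(X_t,Z_{t-})$. On $[-N,N]\times\Db$, the functions $U$ and $f$ are bounded and uniformly continuous. The derivative $\p_xU$ is bounded there too, by the mean value theorem and Definition \ref{def:sol}(i). Taking expectations, we obtain
\begin{equation}\label{eq:J}
J=\lim_{\delta\to0}\Eb\Big[\int_0^\zeta e^{-\rho t}H(X_t,Z_t)\,dt+\sum_{0\le t\le\zeta}e^{-\rho t}\Delta_t\Big].
\end{equation}

Our step approximations are built from
\[
\tau_n:=\inf\{t\ge0:X_t\ge x+n\delta\},\qquad m_n:=x+(n+2)\delta,\qquad n\ge0 .
\]
Note that $\tau_0=0$, $\tau_n\uparrow\infty$, and $m_n-2\delta\le M_t\le m_n-\delta$ on $[\tau_n,\tau_{n+1})$. If $\tau_n\le\zeta$, then $X_{\tau_n}=m_n-2\delta$, and Lemma \ref{lem:U}(c) gives
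\begin{equation}\label{eq:error}
|U(X_{\tau_n},z')-U(X_{\tau_n},z)|\le4L_{N+2}\,\delta^2\qquad\text{whenever }z\in\Db,\ z\le z'\le\Gamma(m_n,z).
\end{equation}
At most $1+2N/\delta$ indices satisfy $\tau_n\le\zeta$. These errors therefore add up to $O(\delta)$, with a deterministic constant.

\medskip
\emph{Step 2 (equilibrium).} Let $I=I^\star$, so that $Y_t=\Gamma(M_t,y)$. Set $Z_t:=\Gamma(m_n,y)$ for $t\in[\tau_n,\tau_{n+1})$. There are finitely many values, because $\Phi(m,\cdot)$ does not depend on $m$ for $m>\max F$. By \eqref{eq:flat} we have $\Gamma(m_n,Z_t)=Z_t$, so \eqref{eq:inverse} gives
\[
X_t+\delta\le m_n\le b(Z_t)\wedge b(\rr Z_t).
\]
Hence $H(X_t,Z_t)=0$ and, since $\Phi$ is uniformly continuous, $Z$ is a step approximation. Again by \eqref{eq:flat}, $Z_{\tau_n}=\Gamma(m_n,Z_{\tau_n-})$, so \eqref{eq:error} applies to every jump up to time $\zeta$. Now \eqref{eq:J} gives $J=0$.

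\medskip
\emph{Step 3 (deviations).} Let $I$ satisfy \eqref{eq:rule} for $j=2$. We round down the control of Player 1 and let Player 2 react early:
\[
\xi_t:=y_1+\delta\lfloor I^1_t/\delta\rfloor,\qquad
\eta_t:=y_2\vee\max_{n:\,\tau_n\le t}\Phi(m_n,\xi_{\tau_n-}),\qquad
Z_t:=\big(\xi_t\wedge(\theta-\eta_t),\,\eta_t\big),
\]
with $(\xi_{0-},\eta_{0-})=y$. The process $Z$ is adapted and c\`adl\`ag, and takes finitely many values in $\Db$.

Let $\omega$ be the modulus of continuity of $\Phi$ for the maximum norm. For $s\in[\tau_n,\tau_{n+1})$,
\[
\Phi(X_s,Y^1_{s-})\le\Phi(m_n,\xi_{\tau_n-})\le\Phi(X_{\tau_n},Y^1_{\tau_n-})+\omega(2\delta).
\]
So \eqref{eq:rule} gives $0\le\eta-Y^2\le\omega(2\delta)$. Since $Y^1\le\theta-Y^2$, we also get $0\le Y^1-Z^1\le\delta\vee\omega(2\delta)$.

Let $t\in[\tau_n,\tau_{n+1})$. We split the move from $Z_{t-}$ to $Z_t$ at the point $z:=(\xi_{t-}\wedge(\theta-\eta_t),\eta_t)$.
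\begin{itemize}
\item[-] \emph{Player 2 moves from $Z_{t-}$ to $z$.} If $\eta$ does not jump at $t$, then $z=Z_{t-}$. If it does, then $t=\tau_n$ and $\eta_t=\Phi(m_n,\xi_{t-})\le\theta-\xi_{t-}$, so that $z_1=\xi_{t-}=Z^1_{t-}$. In this case $Z_{t-}\le z\le\Gamma(m_n,Z_{t-})$, as required in \eqref{eq:error}.
\item[-] \emph{Player 1 moves from $z$ to $Z_t$.} We have $z_1\le Z^1_t$ and $z_2=Z^2_t$. Since $b=+\infty$ outside $D$, and by \eqref{eq:inverse},
\[
b(Z_t)\ge b(z)=b(\xi_{t-},\eta_t)\ge b(\xi_{\tau_n-},\eta_t)\ge m_n\ge X_t+\delta .
\]
Hence $H(X_t,Z_t)\le0$, and $U(X_t,Z_t)\le U(X_t,z)$ by Lemma \ref{lem:U}(a).
\end{itemize}
In particular $Z$ is non-decreasing, and it is a step approximation. In \eqref{eq:J} the integral is non-positive and the sum is at most $O(\delta)$. Therefore $J\le0$.
\end{proof}

This completes the proof of Theorem \ref{th:main}.

\subsection{On the solvability of the HJB system}\label{sec:solv}

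Nothing above depends on this section. Consider the original model when little capacity is left. The smaller firm waits until the last unit is worth strictly more than its cost. The larger firm is about to suffer the price impact of that unit anyway, and so prefers to install it first. This is incompatible with $\p_{y_1}V\le c$.

\begin{proposition}\label{prop:empty}
If $\pi(x,y)=xy_1$, then there is no equilibrium solution in the sense of Definition \ref{def:sol}. By Remark \ref{rem:compare}, there is none in the sense of \cite[Definition 4.6]{PPV} either.
\end{proposition}

\begin{proof}
Suppose that $(V,F)$ is one. Write \eqref{eq:R1} as $R_1(x,y)=y_1\big(p(x)+\kappa(\theta-\bar y)\big)$, with
\[
p(x):=\frac{\rho x+k\mu-k\beta\theta}{\rho(\rho+k)},\qquad \kappa:=\frac{k\beta}{\rho(\rho+k)} .
\]
We start from the representation of $V$ used in \cite{KV,PPV}. The function
\[
\psi(z):=\int_0^\infty t^{\rho/k-1}e^{-t^2/2+\sqrt{2k}\,(z-\mu)t/\sigma}\,dt
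\]
satisfies $\psi,\psi'>0$ and grows at least exponentially at $+\infty$. Integration by parts shows that $\psi(z)$ and $\psi(2\mu-z)$ solve $\frac12\sigma^2u''+k(\mu-z)u'=\rho u$, and they are linearly independent. Thus $H=0$ and linear growth as $x\to-\infty$ give
\begin{equation}\label{eq:rep}
V(x,y)=R_1(x,y)+a(y)\psi(x+\beta\bar y),\qquad y\in\Db,\quad x\le b(y)\wedge b(\rr y).
\end{equation}
The coefficient $a$ is continuous (fix $x<\min F$) and vanishes on $\Ds$ (let $x\to+\infty$). Put $x^*:=F(\theta,0)$ and $z^*:=x^*+\beta\theta$, and let $0<h<\theta/2$.

\medskip
\emph{Step 1: $p(x^*)>c$.} Take $y=(0,\theta-h)$, and set $u:=V(\cdot,y)$ and $\varphi:=\psi(\cdot+\beta\bar y)$. As $b(y)=+\infty$, we have $u\in C^2(\R)$ and $(\cL-\rho)u\le0$. The Wronskian $w:=u'\varphi-u\varphi'$ vanishes near $-\infty$ by \eqref{eq:rep}, and
\[
\tfrac12\sigma^2w'+k(\mu-\beta\bar y-x)w=\varphi\,(\cL-\rho)u\le0 .
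\]
Multiplying by an integrating factor, we find $w\le0$ on $\R$. For $x\ge F(\theta-h,h)$ we have $\Phi(x,\theta-h)=h$, so Lemma \ref{lem:U}(a) gives $u(x)=U(x,h,\theta-h)=h(p(x)-c)$. For these $x$, the inequality $w\le0$ reads $p-c\ge p'\varphi/\varphi'$. Taking $x=F(\theta-h,h)$ and letting $h\to0$, we obtain
\[
p(x^*)-c\ge\frac{\psi(z^*)}{(\rho+k)\psi'(z^*)}>0 .
\]

\emph{Step 2: $p(x^*)\le c$.} Take $y=(\theta-h,s)$ with $0\le s<h$, so that $b(y)=F(y)$ and $b(\rr y)=+\infty$. Set $\alpha:=a(\theta-h,\cdot)$. At $x=F(y)$ we have $\p_{y_2}V(x,y)=0$, and \eqref{eq:rep} holds at $(x,\theta-h,s')$ for all $s'\in[s,h]$. Hence $\alpha$ has a right derivative at $s$, which satisfies
\[
\alpha'_+(s)\psi(z)+\beta\alpha(s)\psi'(z)=\kappa(\theta-h),\qquad z:=F(y)+\beta\bar y .
\]
As $h\to0$ we have $z\to z^*$ and $\alpha(s)\to a(\theta,0)=0$, and so $\alpha'_+(s)\to\kappa\theta/\psi(z^*)$, all uniformly in $s$. Since $\alpha$ is continuous and $\alpha(h)=0$, the mean value inequality gives $\alpha(0)=-h\kappa\theta/\psi(z^*)+o(h)$. At $x_h:=F(\theta-h,0)$, formula \eqref{eq:rep} becomes
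\[
V(x_h,\theta-h,0)=(\theta-h)\big(p(x_h)+\kappa h\big)-h\kappa\theta+o(h)=(\theta-h)p(x_h)+o(h).
\]
On the other hand, Lemma \ref{lem:U}(a) gives $\theta p(x_h)=V(x_h,\theta,0)\le V(x_h,\theta-h,0)+ch$. Thus $h\,p(x_h)\le ch+o(h)$. Letting $h\to0$ yields $p(x^*)\le c$, which contradicts Step 1.
\end{proof}

\begin{remark}\label{rem:final}
The hypotheses of Theorem \ref{th:main} can be met for other running profits. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and constant on $[1,\infty)$. Take $F(y)=\bar y$, $V(x,y)=cy_1-\chi(\bar y-x)$ and $\pi=(\rho-\cL)V$. Then $\Phi$ is Lipschitz in $x$, and Definition \ref{def:sol} is satisfied because $x\ge\bar y$ on $\Ib^1\cup\Ib^2$.

For $\pi(x,y)=xy_1$, Step 2 above relies on the inequality $\p_{y_1}V\le c$ for $y_1>\theta/2$. Suppose that each player is restricted to controls with $Y^i\le y_i\vee\theta/2$, a bound that $I^\star$ obeys. Then the proof of Theorem \ref{th:main} applies with that inequality required only for $y_1<\theta/2$, since Lemma \ref{lem:U}(a) is used only on segments within $[0,\theta/2]$. We do not know whether this relaxed system has a solution for $\pi(x,y)=xy_1$.
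\end{remark}

\end{document}
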